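# The Number of Rounds Needed to Order a Matrix Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Shing find an optimum order for multiplying a chain of matrices in O(n log n) time, and in O(n) time when the associated polygon is monotone. We determine how far this computation can be parallelized. In one round, an algorithm may test the signs of any polynomials in the dimensions whose degrees sum to at most P. We construct monotone polygons, with very large integer weights, on which r rounds require P ≥ 2^{Ω(n^{1/r})}/r, even with randomization. An algorithm matches the exponent 1/r when the relative order of the dimensions is given. For P = n^c with c > 4 fixed, the optimal number of rounds is (1+o(1)) log n/log log n for monotone polygons, and at most twice this for all polygons. For dimensions of polynomial bit length, the optimal deterministic time on a CRCW PRAM with polynomially many processors is Θ(log n/log log n).

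## 1. Introduction

Let M_i be a matrix with w_i rows and w_{i+1} columns, and suppose that we must form

$$M_1\times M_2\times\cdots\times M_{n-1}.\tag{1}$$

Multiplying an a×b matrix by a b×c matrix costs abc. We want a cheapest way to parenthesize (1).

Hu and Shing [10] solve this problem in two phases. The first uses only the relative order of the w_i, and produces a tree of candidate partial products. The second decides which candidates to keep, and settles the descendants of each candidate before the candidate itself. The first phase needs just one batch of simultaneous comparisons. We ask how many successive batches the second phase needs.

Balancing the usual dynamic program gives O(log n) layers of minimization [15][18]. This means O(log n) batches, or O(log n) time on a CRCW PRAM. Later parallel algorithms reduced the number of processors [4][7][14], and O(n log n) work in polylogarithmic time is now attainable [21]. We know of no earlier exact algorithm that takes o(log n) time with polynomially many processors. The lower bounds in [3][13] concern total work, for a restricted class of algorithms and for an additive variant of the problem, respectively.

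We use the algebraic version of Valiant's parallel comparison model [17]. A *test* returns the sign (−, 0 or +) of a nonconstant real polynomial in the input. An *r-round algorithm with budget P* makes r batches of tests and then gives its answer. Each batch may depend in any way on the earlier outcomes, and its degrees sum to at most P. All other computation is free. A *randomized* algorithm is a distribution over such algorithms. It must be correct with probability at least 2/3 on every input. Logarithms have base 2.

Section 2 restates the problem as the minimization of a set function on a tree. Section 3 proves that r rounds require a budget exponential in n^{1/r}, already in the case that [10] solves in linear time. Section 4 gives the matching algorithm, which rests on an inclusion–exclusion identity for optimum costs. Section 5 treats PRAM time and working space.

## 2. Partitions and the arc tree

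As in [10], place the weights w_1,…,w_n on the vertices of a convex polygon. A *partition* divides the polygon into triangles by noncrossing diagonals, called *arcs*. Each triangle costs the product of its three weights. Partitions correspond to parenthesizations of (1) of the same cost.

Write V_1, V_2,… for the vertices in increasing order of weight, with ties broken by position. The polygon is *monotone* if it has one local minimum and one local maximum. It is *basic* if the neighbors of V_1 are V_2 and V_3. We use two facts that originate in [10]. In the following form, for distinct weights, they are Theorem 1.1 and Corollary 1.1 of [11].

* **(H1)** Every optimum partition contains V_1–V_2 and V_1–V_3, as sides or arcs.
* **(H2)** Every optimum partition of a basic polygon with n ≥ 4 contains V_2–V_3 or V_1–V_4.

By continuity, some optimum partition contains V_1–V_2 even when there are ties. We may cut along it and treat the two parts simultaneously. Hence we assume that V_1–V_2 is a side, and number the positions so that this side is (1,n).

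A pair i < j is a *span* if every vertex between i and j is heavier than both. A span with j > i+1 is a *node*. Its *apex* is the lightest vertex k between i and j, and it splits into the spans (i,k) and (k,j). Those of the two that are nodes are its children. The n−2 nodes form the *arc tree* 𝒯, with root (1,n). This tree depends only on the order of the weights, and it is a path when the polygon is monotone. We write 𝒯_h for the subtree rooted at h.

For a node h with end weights α ≤ β and apex weight γ, put

$$p_h=\alpha,\quad T_h=\alpha\beta\gamma,\quad d_h=\gamma(\alpha+\beta)-\alpha\beta,\quad R_h=p_hd_h-T_h=\alpha^2(\gamma-\beta).$$

Then R_h ≥ 0 and d_h ≥ p_h², and p never decreases from parent to child.

Let X be a connected set of nodes with top node u, and let 0 < x ≤ p_u. For S ⊆ X, let π_S(h) be the largest of x and the numbers p_a, where a ∈ S is h or an ancestor of h. Define

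$$F_{X,x}(S)=\sum_{h\in X}d_h\,\pi_S(h)-\sum_{h\in S}R_h,\qquad A_X(x)=\min_{S\subseteq X}F_{X,x}(S),\tag{2}$$

and put A_∅ = 0. Each π_S(h) is a submodular function of S, so F_{X,x} is submodular. We write F for the case X = 𝒯, x = p_root. The next lemma puts the recurrences of [7][10][20] in this form.

**Lemma 1.** The optimum cost is min F. The union S* of all minimizers of F determines an optimum partition. If the weights are distinct, then for every optimum partition, the root and the nodes that occur as arcs form a minimizer of F.

*Proof.* Call S *proper* if it contains the root and, with each of its nodes, any child that shares that node's lighter end. A proper S defines a partition Π(S) by two rules, starting at the root.

1. In the polygon cut off by a node h ∈ S, join the lighter end to the apex. One part is a side, or is the polygon cut off by a child in S. The other part is the polygon of the other span together with one outside vertex, its *center*.
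2. Consider a span with a center. If the span is a side or belongs to S, cut off the triangle formed by the span and the center. Otherwise join the center to the apex, which leaves two spans with the same center.

By induction, the polygon of h ∈ S costs F_{𝒯_h,p_h}(S∩𝒯_h). Likewise, a span h with ends α, β and a center of weight x costs xαβ + F_{𝒯_h,x}(S∩𝒯_h), where the second term is zero for a side. Indeed, rule 1 contributes T_h, and the splitting in rule 2 replaces xαβ by xαγ + xβγ = xαβ + xd_h. Thus Π(S) costs F(S).

An arc from a center to an apex in rule 2 passes over a vertex lighter than that apex, so it is not a node. The nodes that occur as arcs of Π(S) are therefore the non-root members of S.

For distinct weights, (H1) and (H2) show that every optimum partition follows these rules. So the optimum cost is the minimum of F over proper sets. By submodularity, S* minimizes F. Adding a node h with π_S(h) = p_h changes F by −R_h ≤ 0, so S* is proper. This proves the lemma for distinct weights.

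If there are ties, perturb the weights in accordance with the tie-breaking. The equality of the optimum cost and min F passes to the limit. The set S* is still a proper minimizer, so Π(S*) is optimum. ■

**Corollary 1.** If a non-root node h has γ−β < p_h − p_{parent(h)}, then no minimizer of F contains h.

*Proof.* Deleting h changes F by at most R_h − d_h(p_h − p_{parent(h)}). This is negative because d_h ≥ p_h². ■

*Example.* The pentagon 10, 11, 25, 40, 12 of [10] has the non-root nodes 11–12 and 12–25. Adding only the first to S = {root} raises F by 50, and adding only the second raises it by 200. Adding both lowers it by 930.

## 3. Hard monotone polygons

We first show that dependences like the one in the example can imitate any binary tree, although the arc tree is only a path.

Give each node v of a rooted tree a real weight y_v. A set of nodes is *closed* if it contains the parent of each of its non-root members. Define

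$$s_v=y_v+\sum_{c\text{ child of }v}\max(s_c,0).\tag{3}$$

Then s_root is the largest weight of a nonempty closed set. If s_root > 0, every heaviest closed set contains the root. If s_root < 0, the only heaviest closed set is empty.

**Lemma 2.** For every binary tree with N nodes there are a neighborhood U of 0 in ℝ^N and an affine map w: ℝ^N → ℝ^{3N+3} with rational coefficients, with the following properties for y ∈ U.

(a) w(y) is a monotone basic polygon with distinct positive weights, whose order does not depend on y.

(b) One fixed arc lies in every optimum partition if s_root(y) > 0, and in none if s_root(y) < 0.

*Proof.* Number the given tree 1,…,N in symmetric order. The subtree of j then consists of the integers strictly between two numbers λ(j) and ρ(j). Put D_i = min(3i, 3N+1), and define

$$G_0=0,\quad G_1=7,\quad G_{j+1}=G_j+3+(G_j-G_{\lambda(j)})(D_{\rho(j)}-D_j)\qquad(1\le j\le N).$$

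Consecutive G's differ by at least 7. For ε > 0, z_0 = 0 and z ∈ (−1,1)^N, set

$$a_i=1+\varepsilon G_i,\qquad c_i=a_i+\varepsilon,\qquad b_i=a_i+\varepsilon(3+z_i).$$

Take the polygon

$$a_0,\ a_1,\ \ldots,\ a_{N+1},\ b_N,\ c_N,\ b_{N-1},\ c_{N-1},\ \ldots,\ b_1,\ c_1,\ b_0 .$$

Its weights satisfy a_0 < b_0 < a_1 < c_1 < b_1 < a_2 < ⋯ < a_{N+1}, as (a) requires. Its arc tree is a path with nodes 0,…,3N:

| node | ends | apex |
|---|---|---|
| 3i | a_i, b_i | a_{i+1} |
| 3i+1 | b_i, a_{i+1} | c_{i+1} |
| 3i+2 | a_{i+1}, c_{i+1} | b_{i+1} |

At node 3i+1 we have γ−β = ε, while p exceeds its value at the parent by more than 2ε. At node 3i+2 we have γ−β < 3ε, while p exceeds its value at the parent by more than 3ε. Corollary 1 excludes all these nodes. Since R_0 > 0, every minimizer has the form {0} ∪ {3j : j ∈ J} with J ⊆ {1,…,N}.

Let Δ_i be the sum of d_h over the nodes h < 3i. For 1 ≤ i ≤ k ≤ N, put

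$$e_{ik}=(a_i-a_{i-1})(\Delta_{k+1}-\Delta_k)\ge 7\varepsilon .$$

On the nodes h with 3k ≤ h < 3k+3, the value of π is a_i, where i is the largest member of J ∪ {0} not exceeding k. Writing F_0 for the value at J = ∅, we obtain

$$F=F_0+\sum_{i\le k}e_{ik}\,\mathbf 1[J\text{ meets }[i,k]]-\sum_{j\in J}R_{3j}.$$

Each interval [i,k] has one member, top(i,k), that is an ancestor of all the others. It equals j exactly when λ(j) < i ≤ j ≤ k < ρ(j). The sum of e_{ik} over these pairs is (a_j − a_{λ(j)})(Δ_{ρ(j)} − Δ_j). So if we define

$$y_j=R_{3j}-(a_j-a_{\lambda(j)})(\Delta_{\rho(j)}-\Delta_j),\tag{4}$$

then

$$F=F_0-\sum_{j\in J}y_j+\sum_{i\le k}e_{ik}\,\mathbf 1[J\text{ meets }[i,k]\text{ and }\mathrm{top}(i,k)\notin J].$$

The last sum vanishes if J is closed. Otherwise it is at least 7ε, as we see from the interval between a member of J and its missing parent. Hence, when Σ|y_j| < 7ε, the minimizers correspond exactly to the heaviest closed sets. Lemma 1 gives (b) for the arc a_j–b_j, where j is the root of the given tree.

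It remains to solve (4) for z. Each row of the table contains only one of the b's, so every d_h is affine in z. Therefore

$$y_j/\varepsilon=a_j^2\,(G_{j+1}-G_j-3-z_j)-(G_j-G_{\lambda(j)})(\Delta_{\rho(j)}-\Delta_j)$$

is affine in z, with coefficients in ℤ[ε]. At ε = 0 we have a_j = 1 and Δ_i = D_i, so the right side is −z_j. For a small rational ε > 0, the map z ↦ y is thus invertible, and the preimage of 0 lies in (−1,1)^N. Its inverse defines w. Take U small enough that z ∈ (−1,1)^N and Σ|y_j| < 7ε. ■

Next we show that a round of tests uncovers only one level of (3). Hiding one layer per round is familiar from lower bounds for oracle problems, such as [5]. Here the algorithm may test any polynomial in the input, so the layers must be hidden algebraically. We make each s_v tiny compared with the terms that cancel in (3). To detect it, a test must in effect guess which children of v are positive.

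**Lemma 3.** Consider the complete f-ary tree of height r, and suppose that 3rP < 2^f − 1. Take any distribution over r-round algorithms with budget P that test polynomials in y and guess the sign of s_root. Every neighborhood of 0 contains a point y with s_root(y) ≠ 0 at which, with probability greater than 1/3, no test returns 0 and the guess is wrong.

*Proof.* Write |v| for the height of v, so that leaves have height 0. Independently for each internal node v, make the following choices.

* Choose a uniformly random nonempty set B_v of children and, independently, t_v uniform in (0,1).
* Choose (m_c), c ∈ B_v, uniformly among the positive vectors with sum t_v.
* For each other child c, choose m_c independently and uniformly in (−1,0).

Let m_root be an independent fair sign. For δ > 0, define the input y(δ) by

$$y_v=\delta^{|v|+1}m_v-\delta^{|v|}t_v,$$

where t_v = 0 for a leaf. Induction in (3) gives s_v = δ^{|v|+1}m_v. Also, y(δ) → 0 uniformly as δ → 0.

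Let I_k consist of all the t_v and of the m_v with |v| < k. Fix a deterministic algorithm. We define its *limit run*, which either fails or agrees with the true run on y(δ) for all small δ. The first k rounds of the limit run, including any failure, will depend only on I_k.

Suppose that k−1 rounds have been defined without failure. Then I_{k−1} determines the tests of round k. It also determines B_v for |v| < k. Introduce the linear forms

$$\xi_v=y_v+\sum_{c\in B_v}\xi_c\quad(|v|<k),\qquad \xi_v=y_v\quad(|v|\ge k),$$

where the sum is empty for a leaf. This change of variables is triangular, hence invertible. At y(δ) we have ξ_v = δ^{e_v}(μ_v + O(δ)), where

$$(e_v,\mu_v)=\begin{cases}(|v|+1,\ m_v)&\text{if }|v|<k,\\ (|v|,\ -t_v)&\text{if }|v|\ge k.\end{cases}$$

Write a test Q in the variables ξ and give ξ_v the weight e_v. Let Q* be the sum of the terms of Q of least total weight. If Q*(μ) ≠ 0, then Q(y(δ)) has the sign of Q*(μ) for all small δ, and the limit run returns this sign. If Q*(μ) = 0 for some test, the limit run fails. The outcome depends only on I_k, as required.

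To bound the probability of failure, let Q now be the product of all tests in round k. Then Q* is the product of their lowest parts. It is nonzero, has degree at most P, and is determined by I_{k−1}. Substitute

$$\xi_v\ \longmapsto\ -\sum_{c\in B_v}\xi_c\qquad\text{for all }v\text{ with }|v|=k,\tag{5}$$

and call the resulting polynomial Q°. Since t_v = Σ_{c∈B_v} m_c, we have Q*(μ) = Q°(μ).

Given I_{k−1}, the sets B_v with |v| = k are independent and uniform. Thus each variable in (5) is replaced, independently, by one of 2^f − 1 distinct elements of the ring of polynomials in the remaining variables. The Schwartz–Zippel lemma [16] states that a nonzero polynomial of degree at most P over an integral domain vanishes with probability at most P/K, when its variables are drawn independently and uniformly from sets of size K. So Q° is the zero polynomial with probability at most P/(2^f − 1).

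Only finitely many polynomials can occur as Q°, because the algorithm has finitely many branches and there are finitely many choices of the B_v. They are evaluated at the vector formed by the m_v with |v| < k and the −t_v with |v| > k. This vector has a density, so almost surely it is a zero of none of the nonzero ones.

The limit run therefore fails with probability at most rP/(2^f − 1) < 1/3. Its failure and its guess depend only on I_r, which is independent of m_root. With probability greater than (2/3)(1/2) = 1/3, it does not fail and guesses wrongly.

Now average over the distribution of algorithms. By Fatou's lemma, for some arbitrarily small δ, the true run on y(δ) meets no zero and guesses wrongly with probability greater than 1/3. Some fixed choice of the m_v retains this probability. ■

**Theorem 1.** Let f ≥ 2, r ≥ 1 and n = 6f^r. A randomized r-round algorithm that finds an optimum partition of every monotone basic n-gon with positive integer weights has budget

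$$P\ \ge\ \frac{2^f-1}{3r}.$$

This holds even if the order of the weights is given.

*Proof.* Suppose that P is smaller. In the complete f-ary tree of height r, replace each internal node by a chain of f−1 binary nodes. The top node of the chain keeps the original weight, and the others get weight 0. This preserves s_root and gives a binary tree with N = 2f^r − 1 nodes. Lemma 2 supplies a rational affine family w(y) of n-gons. Let κ be a common denominator of its coefficients.

From the given algorithm we derive one that tests polynomials in y. For each test Q, expand

$$Q(\kappa q\,w(y))=\sum_i q^iQ_i(y).$$

Test instead the nonzero Q_i of largest index, whose degree is at most deg Q. If this Q_i is constant, use its sign without a test. If all Q_i vanish identically, use the outcome 0. Guess s_root > 0 exactly when the output contains the arc of Lemma 2(b).

Take an interior point y of U as in Lemma 3. For a large integer q, the polygon κq·w(⌊qy⌋/q) has positive integer weights, and s_root has the same sign at ⌊qy⌋/q as at y. Scaling does not change the optimum partitions. If the derived run on y meets no zero, then the original run on this polygon agrees with it for all large q. By Fatou's lemma, for some q the original algorithm errs with probability greater than 1/3. This is a contradiction. ■

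## 4. General polygons

We now show that a constant number of rounds can combine O(f) parts of the arc tree, with only 2^{O(f)} cases to consider.

A *region* is either a subtree 𝒯_u, or a set 𝒯_u∖𝒯_v where v is a proper descendant of u. In the second case, v is its *hole*, and the path from u to the parent of v is its *spine*. There are at most n² regions. For a region X with a hole, let E_X(x) be the minimum of F_{X,x} over the sets that avoid the spine.

For a region Y and h ∈ Y, write Y_h = Y∩𝒯_h and g_h = A_{Y_h}.

**Lemma 4.** Let X = 𝒯_u∖𝒯_v be contained in Y, with v ∈ Y. For x ≤ p_u,

$$g_u(x)=\min\{\,E_X(x)+g_v(x),\ \ A_X(x)-A_X(p_u)+g_u(p_u)\,\}.\tag{6}$$

Moreover, with l ranging over the spine of X,

$$g_u(p_u)=\min_l\{L_X(l)+g_v(p_l)\},\qquad L_X(l)=A_{X\setminus\mathcal T_l}(p_u)+E_{X\cap\mathcal T_l}(p_l)-R_l .\tag{7}$$

*Proof.* Let Φ(W) be the minimum of F_{Y_u,x} over the sets containing W. This function is nondecreasing. It is also submodular, as we see by taking the union and intersection of two minimizing sets.

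When h ∈ S, the terms of (2) in Y_h do not depend on x or on the choices outside Y_h. Their minimum is g_h(p_h), because adding h does not increase F_{Y_h,p_h}. Hence

$$\Phi(\emptyset)=g_u(x),\quad \Phi(u)=g_u(p_u),\quad \Phi(v)=A_X(x)+g_v(p_v),\quad \Phi(u,v)=A_X(p_u)+g_v(p_v).$$

The second term in (6) is therefore Φ(u) + Φ(v) − Φ(u,v), which is at least Φ(∅) by submodularity. The first term is the minimum over the sets that avoid the spine. This proves (6) if some minimizer avoids the spine.

Otherwise Φ(z) = Φ(∅) for some spine node z. Submodularity and monotonicity give

$$\Phi(z)+\Phi(u,v)\ge\Phi(u,v,z)+\Phi(\emptyset),$$

so Φ(u,v,z) ≤ Φ(u,v). Among sets containing z, the choices inside and outside Y_z are independent. The node v is inside, and u is outside or equals z. Consequently

$$\Phi(u)+\Phi(v)\le\Phi(u,z)+\Phi(v,z)=\Phi(z)+\Phi(u,v,z)\le\Phi(\emptyset)+\Phi(u,v).$$

So the second term in (6) equals Φ(∅).

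For (7), note that some minimizer at x = p_u contains u, and so has a last spine node l. Once l is fixed, the choices in X∖𝒯_l, X∩𝒯_l and Y_v are independent. Their minima are A_{X∖𝒯_l}(p_u), E_{X∩𝒯_l}(p_l) − R_l and g_v(p_l). ■

The point of (6) is that its second alternative separates x from l. We need to guess only which alternative holds in each part of the tree. The parts come from the standard decomposition of [9].

**Lemma 5.** A region Y with fewer than fm nodes can be divided into fewer than 6f *pieces*. Each piece is a single *marked* node or a region with fewer than m nodes. If an unmarked piece meets the spine of Y, the intersection is its own spine.

*Proof.* Give each node of Y mass 1. Attach the hole, if there is one, as a leaf of mass m. The *rank* of a node is the mass of its subtree divided by m and rounded down. Every rank is at most f. Mark a node if its rank is positive and exceeds the rank of each child. In particular, the hole is marked.

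The rank of a node is at least the sum of its children's ranks. Induction then shows that a subtree of rank k ≥ 1 has at most 2k−1 marked nodes. Thus there are at most 2f−1 marked nodes and at most 4f−1 components of unmarked nodes.

A component whose top node u has rank 0 is a whole subtree with fewer than m nodes. An unmarked node of positive rank has one child of the same rank, and any other child has rank 0. So if u has positive rank, a path of equal rank leads from u to a marked node v. The component is then 𝒯_u∖𝒯_v, and it has fewer than m nodes. The last assertion follows because all ancestors of the hole have positive rank. ■

The pieces form a tree. Let X be a piece with top node u, and let c range over the top nodes of its child pieces. Then

$$g_u(x)=\min\Big\{\sigma_X(x)+\sum_c g_c(x),\ \ \tau_X(x)+\min_l\Big[L_X(l)+\sum_c g_c(p_l)\Big]\Big\},\tag{8}$$

with the following meanings. The first row comes from (2), the second from Lemma 4, and the third is immediate.

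| piece X | σ_X(x) | τ_X(x) | l | L_X(l) |
|---|---|---|---|---|
| marked node | x d_u | 0 | u | T_u |
| unmarked, with a child piece | E_X(x) | A_X(x) − A_X(p_u) | any spine node | as in (7) |
| unmarked, with no child piece | A_X(x) | A_X(x) | u | 0 |

Let J be the set of pieces at which the second alternative of (8) is taken. Assign each piece to its nearest proper ancestor in J, or to a symbol 0 if it has none. For Z ∈ J ∪ {0}, let H_{J,Z}(x) be the sum, over the pieces X assigned to Z, of τ_X(x) if X ∈ J and σ_X(x) otherwise.

When (8) is expanded, the choice of l in Z affects only L_Z(l) and H_{J,Z}(p_l). These choices can therefore be made separately:

$$M_{J,Z}=\min_l\,[L_Z(l)+H_{J,Z}(p_l)],\tag{9}$$

$$A_Y(x)=\min_J\Big[H_{J,0}(x)+\sum_{Z\in J}M_{J,Z}\Big].\tag{10}$$

If Y has a hole, the last assertion of Lemma 5 also gives

$$E_Y(x)=\sum_X E_X(x)+\sum_h\big(x\,d_h+A_{\mathcal T_{h'}}(x)\big).\tag{11}$$

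Here X ranges over the unmarked pieces meeting the spine of Y, and h over the marked nodes on that spine. The node h′ is the child of h that is neither on the spine nor the hole. Its term is omitted if there is no such child.

**Algorithm.**

*Input:* the weights, their order, and integers f ≥ 2 and r with f^r ≥ n.

*Output:* an optimum partition.

*Step 1.* Form the arc tree.

*Step 2.* For each level k = 1,…,r, treat simultaneously all regions Y with fewer than f^k nodes, and all vertex weights x not exceeding the value of p at the top of Y. Divide Y by Lemma 5 with m = f^{k−1}.

* 2a. Compute all the minima (9).
* 2b. Compute the entries A_Y(x) by (10).
* 2c. Compute the entries E_Y(x) by (11).

*Step 3.* Put h in S* exactly when

$$A_{\mathcal T\setminus\mathcal T_h}(p_{\rm root})+A_{\mathcal T_h}(p_h)=A_{\mathcal T}(p_{\rm root}).$$

Output Π(S*).

**Theorem 2.** Suppose that the order of the weights is given, and let f = ⌈n^{1/r}⌉. An optimum partition can be found deterministically, with cubic tests only,

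(a) in 2r rounds with budget n⁴2^{O(f)};

(b) in r rounds with budget n^{O(f)};

(c) in r rounds with budget n⁴2^{O(f)}, if the polygon is monotone.

*Proof.* Steps 2a and 2b use only entries from the previous level. Step 2c also uses entries just found in Step 2b. The left side in Step 3 is the minimum of F over the sets containing h. So Step 3 finds the union of the minimizers, and the output is optimum by Lemma 1.

We store each entry as an explicit cubic form in the weights. Sums then need no tests. A minimum is found in one round by testing the differences of all pairs of candidates.

(a) There are at most n² regions and 2^{6f} sets J for each. Step 2a takes n⁴2^{O(f)} tests, and Step 2b takes n³2^{O(f)}. A test in Step 3 involves three entries. Before the last round, each of them has at most 2^{6f} known candidates. We make the test for every combination of candidates during that round, and afterwards keep the relevant outcome. So Step 3 needs no round of its own.

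(b) Merge Steps 2a and 2b by choosing J and all the nodes l at once. Each entry then has at most (n+1)^{6f} candidates. Treat Step 3 as in (a).

(c) The arc tree is a path, so E_X(x) = xΣ_{h∈X} d_h is known without tests. The pieces assigned to Z are consecutive, and only the last of them can contribute entries of A to H_{J,Z}. It contributes at most two, and L_Z(l) contains at most one. A test in Step 2a thus involves at most six entries of A from the previous level.

In round k, perform Step 2b of level k. In the same round, perform the tests of Step 2a of level k+1, each for all of the at most 2^{36f} combinations of candidates for its entries. At level 1 all pieces are marked nodes, so Step 2a needs no test. Treat Step 3 as in (a). ■

In the next corollary, an algorithm must handle all polygons of the stated kind with at most n vertices and positive integer weights. The bounds hold for both deterministic and randomized algorithms.

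**Corollary 2.**

(a) For fixed r, with the order of the weights given, the least budget is 2^{Θ(n^{1/r})} for monotone polygons and 2^{n^{1/r+o(1)}} for general polygons.

(b) For budget n^c with c > 4 fixed, the least number of rounds is (1+o(1)) log n/log log n for monotone polygons. For general polygons it lies between 1−o(1) and 2+o(1) times log n/log log n. Here the order need not be given.

*Proof.* Apply Theorem 1 with f = ⌊(n/6)^{1/r}⌋. Together with Theorem 2(b) and (c), this gives (a). If r ≤ (1−η) log n/log log n for a fixed η > 0, then f/log n → ∞, and the required budget is superpolynomial.

For the upper bounds in (b), find the order with one round of pairwise comparisons. Then use Theorem 2 with the least r for which n^{1/r} ≤ log n/log log n. This r is (1+o(1)) log n/log log n, and the budget is n^{4+o(1)}. ■

## 5. Parallel time and space

The computation between rounds has so far been free. In our algorithm it can also be done quickly.

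**Theorem 3.** For integer weights of n^{O(1)} bits, an optimum partition can be found by logspace-uniform Boolean circuits of unbounded fan-in, polynomial size and depth O(log n/log log n). Hence it can be found in time O(log n/log log n) on a CRCW PRAM with polynomially many processors. It can also be found in deterministic space O(log² n/log log n).

*Proof.* We use three standard facts about circuits of polynomial size [6][19].

* Counting and integer multiplication are in NC¹.
* Every NC¹ function has unbounded fan-in circuits of depth O(log n/log log n).
* For numbers of polynomial length, the sum of O(log n) numbers and the minimum of polynomially many numbers can be computed in constant depth.

Take f = ⌈log n⌉, so that there are O(log n/log log n) levels and polynomially many sets J. A preliminary NC¹ computation finds the arc tree, the products xd_h, T_h and R_h, and the numbered pieces of every region at every level. It also finds the assignments of pieces for every J. This is possible because a span is defined by a conjunction of comparisons, ancestry is inclusion of intervals, and ranks and numberings are obtained by counting.

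Each of (9), (10) and (11) selects table entries, adds O(log n) numbers, and possibly takes a minimum. All these numbers have polynomial length, so each level has constant depth. Step 3 has constant depth too. Its arcs are the non-root nodes of S* and, for each h ∉ S*, the arc from the apex of h to the lighter end of its nearest ancestor in S*.

A CRCW PRAM evaluates one layer of gates in constant time. Replacing the gates by binary trees gives depth O(log² n/log log n), and Borodin's simulation of depth by space [2] gives the last claim. ■

Theorem 1 uses very large weights and does not cover operations on their bits. For the PRAM, a simpler construction shows that Theorem 3 is optimal even for small weights.

**Theorem 4.** A deterministic CRCW PRAM with polynomially many processors needs Ω(log n/log log n) time to find an optimum partition, even for monotone basic polygons with integer weights O(n^{10}).

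*Proof.* Beame and Håstad [1] proved this lower bound for the parity of n bits. Given bits e_4,…,e_{n−1}, put e_1 = e_2 = e_3 = 0 and K = 5n³, and set

$$v_h=K+4nh-2h^2+e_h\qquad(1\le h\le n-1).$$

These weights increase with h. With v_0 < v_1 still to be chosen, take the polygon v_0, v_2, v_4,…, v_5, v_3, v_1. Node h has ends v_h, v_{h+1} and apex v_{h+2}. For h ≥ 2 we have v_{h+2} − v_{h+1} < v_h − v_{h−1}, so Corollary 1 leaves only the sets {0} and {0,1}. They satisfy

$$F(\{0,1\})-F(\{0\})=(v_1-v_0)W-v_1^2(v_3-v_2),\qquad W=\sum_{h\ge1}d_h .$$

By telescoping, W is the sum of the products along the sides not incident to v_0, minus v_1v_2. Changing one bit from 0 to 1 raises W by the sum of two neighboring weights, which lies in [2K, 2K+4n²]. Let W_0 be the value of W when all bits are 0. If q bits are 1, then

$$2Kq\le W-W_0\le 2Kq+4n^3 .$$

For 1 ≤ k ≤ n, put Θ = W_0 + (2k−1)K and v_0 = v_1 − v_1²(v_3−v_2)/Θ. Since Θ ≥ v_1², the weight v_0 is positive. We have W < Θ if q < k, and W > Θ otherwise. So an optimum partition contains the arc v_1–v_2 exactly when q < k.

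Multiplying all weights by Θ = O(n⁷) makes them integers of size O(n^{10}), each depending on at most one bit. Solving the instances for all k in parallel determines q, and hence its parity, in constant additional time. ■

**Corollary 3.** If the weights are positive affine functions of one parameter on an interval, then some set of n^{O(log n/log log n)} partitions contains an optimum partition for every parameter value.

*Proof.* Use the deterministic algorithm of Corollary 2(b), which is valid for real weights. Each round divides a parameter interval into at most 2P+1 points and intervals on which all outcomes are constant. ■

For shortest paths the corresponding number can be n^{Ω(log n)}, even in planar graphs [8][12]. By the same count, which underlies the method of [12], shortest paths need Ω(log n) rounds with a polynomial budget. Matrix chain ordering is thus strictly easier in this model.

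## 6. Conclusion

The dependence among arcs that Hu and Shing resolve one at a time can be resolved in Θ(log n/log log n) rounds of polynomially many cubic tests. Neither tests of polynomial degree nor randomization lower this order. The bound is already attained by monotone polygons, for which we have also found the leading constant.

Two questions remain. For general polygons, our bounds on the leading constant differ by a factor of two. Also, our algorithm does far more work than the sequential one, and we do not know whether the optimal time can be reached with nearly linear work.
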